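# Limits of projectionless generalized Nash equilibrium seeking under convex constraints: A periodic orbit approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projectionless generalized Nash equilibrium seeking algorithm of Krilašević and Grammatico has two weaknesses: a multiplier that starts at zero never moves, and the local convergence rate is proportional to the equilibrium multiplier $s$ when $s$ is small. We ask whether other dual dynamics can do better. We consider all smooth time-invariant dual dynamics, of any finite dimension, that are driven by the value of a constraint and whose rest states depend continuously on $s\ge0$. We require that they stabilize every strongly monotone game with one convex constraint, for every speed of the primal filter. First, we prove that all real-analytic dynamics of this kind have a state from which the multiplier stays at zero, however much the constraint is violated. Second, we prove that the local rate on a scalar quadratic problem is $O(s)$ for analytic dynamics and $O(s^{1-\varepsilon})$, for every $\varepsilon>0$, for smooth ones. The original algorithm is thus optimal among the analytic members of the class. Finally, we show that both weaknesses can be overcome if only affine constraints have to be handled.

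## 1. Introduction

In a generalized Nash equilibrium (GNE) problem, the agents share constraints, and a coordinator can enforce these by adjusting multipliers. The usual multiplier dynamics contain a projection, which makes them discontinuous and hard to combine with the averaging theory behind extremum seeking. Krilašević and Grammatico [1] replace the projection by a polynomial law, in which the speed of each multiplier is proportional to its value. Together with a filter on the decisions, this law solves merely monotone games with convex constraints.

The law also creates equilibria that violate the constraints, so the convergence theorems in [1] exclude zero initial multipliers. Moreover, it is slow when an active constraint has a small multiplier, and the bounded adaptive gain of [1] changes this only by a constant factor. One may hope that additional filters or nonlinear terms would remove these weaknesses. We determine how far such a redesign can go.

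*Literature review:* Smooth saddle point dynamics with multiplicative dual updates appear in [2], and a recent version based on mirror ascent is given in [3]. Continuous but nonsmooth alternatives use augmented Lagrangians [4] or the Fischer–Burmeister function [5]. In [6], passivity gives sufficient conditions under which dynamic compensators can be added to GNE seeking, with projections keeping the multipliers nonnegative. Slow convergence near the boundary is known for specific families of methods, notably Bregman proximal methods [7] and optimistic multiplicative weights [8], [9].

Our method has a different origin. Counterexamples have been built by prescribing a cycle and then interpolating a nonlinearity in [10], [11]. In [12], passing to higher dimensions makes a stability test of Zames–Falb type [13] exact. Those works concern a linear system in feedback with a static nonlinearity. We adapt their ideas to nonlinear dual dynamics and a curved constraint.

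*Contribution:* We call dual dynamics *reliable* if they stabilize all strongly monotone games with one convex constraint, for all filter speeds (Definition 1). For smooth dual dynamics with a continuous curve of rest states, we obtain the following results.

- Certain periodic responses of the dual dynamics are closed-loop orbits of a strongly monotone game with the single constraint $u_1+e^{u_2}\le0$ (Lemma 1).
- Reliable analytic dual dynamics have a state from which they ignore the constraint. Hence none is reliable on its whole state space (Theorem 1).
- On a scalar problem with multiplier $s$, reliable dual dynamics have local rate $O(s^{1-\varepsilon})$, and $O(s)$ if they are analytic (Theorem 2). The algorithm in [1] attains order $s$.
- The conclusions for analytic dynamics fail for some smooth dynamics. They also fail for a polynomial law if only affine constraints are admitted (Propositions 1 and 2).

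*Comparison with [6] and [7]:* The rates in [7] concern methods generated by a regularizer, and the conditions in [6] are sufficient ones. Here we assume no regularizer, no storage function and no sign condition on the multiplier. The exponents in our bounds do not depend on the number of internal states.

*Notation:* Smooth means $C^\infty$, and analytic means real-analytic. We write $x_+=\max\{x,0\}$ and $\Delta_\tau x(t)=x(t)-x(t-\tau)$. The integral over one period is $\oint$, and $\|x\|_{H^1}^2=\int(x^2+\dot x^2)$. The letters $c$ and $M$ denote positive constants that may change from line to line.

## 2. Generalized Nash equilibrium problem

Consider agents with costs $J_i(u_i,u_{-i})$, collective decision $u\in\mathbb R^m$ and shared constraints $g_j(u)\le0$, $j=1,\dots,q$. Let $F=\operatorname{col}(\nabla_{u_i}J_i)$ be the pseudogradient. A variational GNE $u^*$ and its multiplier $\lambda^*$ form a KKT pair:

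$$F(u^*)+\nabla g(u^*)^\top\lambda^*=0,\qquad 0\le\lambda^*\perp -g(u^*)\ge0. \tag{1}$$

**Standing Assumption 1 (Games).** The map $F$ is monotone and locally Lipschitz. The constraints are smooth and convex and satisfy Slater's condition, and (1) has a solution.

Every such $F$ is the pseudogradient of a game with $m$ scalar players, namely the one with $J_i(u)=\int_0^{u_i}F_i(r,u_{-i})\,dr$.

The agents run the primal dynamics of [1], with filter speed $\beta>0$:

$$\dot u=\beta(z-u)-F(u)-\nabla g(u)^\top\lambda,\qquad \dot z=\beta(u-z). \tag{2}$$

In the notation of [1], this corresponds to $\Gamma=I/\beta$ and a ratio $\beta$ between the primal and dual time scales. That ratio is arbitrary in [1, App. E].

For each constraint, the coordinator runs one copy of a system

$$\dot\xi=f(\xi,y),\qquad \lambda=h(\xi,y),\qquad \xi\in X\subseteq\mathbb R^n, \tag{3}$$

with input $y=g_j(u)$.

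**Standing Assumption 2 (Dual dynamics).** The set $X$ is closed, convex and forward invariant under every continuous input. The maps $f,h$ are smooth on an open set containing $X\times\mathbb R$. There is a continuous curve of rest states $\xi_s\in X$, $s\ge0$, with $f(\xi_s,0)=0$ and $h(\xi_s,0)=s$.

**Definition 1 (Reliability).** Let $X^\circ$ be a relatively open subset of $X$ that is forward invariant under every continuous input and contains $\xi_s$ for all $s>0$. The dynamics (3) are *reliable on $X^\circ$* if the following holds for every $\beta>0$ and every game with one constraint and a Lipschitz, strongly monotone $F$.

- **(R1)** Every solution of (2), (3) with $\xi(0)\in X^\circ$ is complete, and $u(t)\to u^*$.
- **(R2)** If $\lambda^*>0$, the equilibrium $(u^*,u^*,\xi_{\lambda^*})$ is Lyapunov stable and globally attractive relative to $\mathbb R^{2m}\times X^\circ$.

The dual dynamics of [1], with a constant gain $k>0$, are

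$$\dot\lambda=k\lambda(y-\lambda+w),\qquad \dot w=\lambda-w. \tag{4}$$

Here $X=\mathbb R_+^2$ and $\xi_s=(s,s)$. By the Lyapunov argument in [1, Apps. A and E], they are reliable on $X^\circ=\{(\lambda,w)\in X:\lambda>0\}$.

## 3. Necessary conditions for reliability

### 3.1 From periodic responses to games

We first give two conditions under which a periodic trajectory of (3) can be sustained by a game.

**Lemma 1.** *Let $(y,\xi,\lambda)$ be a smooth $T$-periodic trajectory of (3). Suppose that*

*(a) $\lambda(t)<0$ for some $t$, or*

*(b) $\oint\Delta_\tau\lambda\,\Delta_\tau y\le-c\sin^2(\pi\tau/T)$ for some $c>0$ and all $\tau$.*

*Then, for every sufficiently small $\beta>0$, there is a game with a Lipschitz, strongly monotone pseudogradient and the constraint $u_1+e^{u_2}\le0$ for which (2), (3) have a periodic solution with dual part $\xi$ and nonconstant $u$.*

**Proof.** See Appendix A. ∎

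In case (a), the curvature of the constraint turns a negative multiplier into a source of energy. In case (b), the dual dynamics supply the energy themselves. Additional players store this energy and release it during the rest of the period.

### 3.2 Responses from a rest state

Reliability lets us close a finite excursion from a rest state into a periodic trajectory. Lemma 1 then restricts the possible excursions.

**Lemma 2.** *Let the Standing Assumptions hold and let (3) be reliable.*

*(i) For $s>0$, the response $\lambda$ from $\xi_s$ to any continuous input with $y(0)=0$ is nonnegative as long as it exists.*

*(ii) Let $\psi\in C^\infty[0,2]$ satisfy $\psi(0)=0$ and $\psi'>0$ on $(0,2]$. There is $\mu>0$ such that, for all $s,\theta,\alpha,\eta>0$, no smooth input with $y(0)=0$ has a response from $\xi_s$ on $[0,\theta]$ with*

$$\Big\|\frac{y(\theta t)}{\alpha}+t\Big\|_{C^1[0,1]}\le\mu,\qquad \Big\|\frac{\lambda(\theta t)-s}{\eta}-\psi(t)\Big\|_{C^1[0,1]}\le\mu. \tag{5}$$

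**Proof.** See Appendix B. ∎

Informally, when the constraint becomes slack, the multiplier cannot fall by more than $s$, and it cannot rise steadily on any scale. For smooth dynamics, this forces the whole response to be small.

To state this precisely, let $\Lambda(\xi,t,v)$ be the output of (3) at time $t$, for the initial state $\xi$ and the input $y(t)=v_1t+\dots+v_lt^l$. Let $a_\nu(\xi)$ be the Taylor coefficient of $\Lambda(\xi,\cdot,\cdot)$ at $(t,v)=0$ with multi-index $\nu$.

**Lemma 3.** *Let the Standing Assumptions hold and let (3) be reliable. For all $l$, $\nu$ and $\varepsilon>0$, we have $a_\nu(\xi_s)=O(s^{1-\varepsilon})$ as $s\to0^+$. If $f,h$ are analytic and $l=1$, then $a_\nu(\xi_s)=O(s)$.*

**Proof.** See Appendix C. ∎

## 4. Limits of projectionless generalized Nash equilibrium seeking

### 4.1 Excluded initial conditions

Our first main result shows that every reliable analytic design must exclude some initial conditions, as [1] does.

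**Theorem 1.** *Let the Standing Assumptions hold, let $f,h$ be analytic, and let (3) be reliable on $X^\circ$. Then the response from $\xi_0$ to every continuous input is $\lambda\equiv0$. In particular, $\xi_0\notin X^\circ$, so (3) is not reliable on $X$.*

**Proof.** See Appendix D. ∎

If the coordinator starts at $\xi_0$, the agents therefore play the unconstrained game.

### 4.2 Convergence rate

We measure the rate on the one-player problem

$$J(u)=\tfrac12(u-s)^2,\qquad g(u)=u,\qquad s>0, \tag{6}$$

whose KKT pair is $(0,s)$. For fixed $\beta$, let $-\gamma(s)$ be the largest real part of an eigenvalue of the Jacobian of (2), (3) at $(0,0,\xi_s)$.

**Theorem 2.** *Let the Standing Assumptions hold and let (3) be reliable. For every $\beta>0$ and $\varepsilon\in(0,1)$ there is $M$ such that*

$$\gamma(s)\le Ms^{1-\varepsilon}$$

*for all sufficiently small $s>0$. If $f,h$ are analytic, then $\gamma(s)\le Ms$. The dynamics (4) attain $\gamma(s)=ks(1+o(1))$.*

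**Proof.** See Appendix E. ∎

**Remark 1.** When $\gamma(s)>0$, the proof finds the slow eigenvalue among the poles of the linearized response of $u$ to a perturbation of $u(0)$. The slow mode is thus visible in the decision.

**Remark 2.** The theorems concern the full-information dynamics, which serve as the reduced system for the extremum seeking scheme in [1]. They do not cover dual dynamics with resets or explicit time dependence, rest states that diverge as $s\to0$, or designs tuned to a single $\beta$ or to a bounded number of players.

## 5. Examples

### 5.1 Smooth dual dynamics without excluded states

Let $\varphi(x)=xe^{-1/x}$ for $x>0$ and $\varphi(x)=0$ otherwise. On $X=\mathbb R$, consider

$$\dot x=y+\varphi(-x),\qquad \lambda=\varphi(x). \tag{7}$$

**Proposition 1.** *For every game in Standing Assumption 1, every $\beta>0$ and every initial condition, the decision generated by (2), (7) converges to a variational GNE. The dynamics (7) are reliable on $X$, and $\gamma(s)\sim s\log^2(1/s)$.*

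**Proof.** See Appendix F. ∎

Analyticity is therefore needed both in Theorem 1 and for the bound $O(s)$.

### 5.2 Polynomial dual dynamics for affine constraints

On $X=\mathbb R\times\mathbb R_+$, consider

$$\dot x_1=y+\tfrac14(x_2-x_1)^2,\qquad \dot x_2=3(x_1^2-x_2^2),\qquad \lambda=y+\tfrac12(x_1^2+x_2^2). \tag{8}$$

Like (4), this system is quadratic and has two states. It satisfies Standing Assumption 2 with $\xi_s=(\sqrt s,\sqrt s)$.

**Proposition 2.** *For every game in Standing Assumption 1 with affine constraints, every $\beta>0$ and all initial conditions with dual states in $X$, the decision generated by (2), (8) converges to a variational GNE. For affine constraints, (R1) and (R2) hold with $X^\circ=X$. Moreover, $\gamma(s)\sim\frac{13-\sqrt{73}}4\sqrt s$.*

**Proof.** See Appendix F. ∎

The only nonaffine constraint in our proofs is $u_1+e^{u_2}\le0$. Requiring convergence for this one additional constraint is enough to force both weaknesses.

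## 6. Conclusion

Among reliable analytic dual dynamics with a continuous curve of rest states, the multiplicative law of [1] has the optimal order of local convergence, and some initial conditions must always be excluded. Smooth nonanalytic laws can converge from every state, but cannot improve the exponent of the rate. For affine constraints, a quadratic law improves on both points.

## Appendix A. Proof of Lemma 1

Let $g(u)=u_1+e^{u_2}$. For a $T$-periodic function $x$, write $\delta x=x(t)-x(r)$. Put $\varpi=\sin^2(\pi(t-r)/T)$. For a function $B(t,r)$ that is $T$-periodic in both arguments, let $\bar B$ denote its mean along the lines $t-r=\text{const}$.

*Step 1: The two constrained players.* We construct a smooth periodic curve $\hat u=(u_1,u_2)$ with $g(\hat u)=y$ such that

$$E:=\langle\delta(\lambda\nabla g(\hat u)),\delta\hat u\rangle\quad\text{satisfies}\quad \bar E\le-c\varpi. \tag{A.1}$$

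Given $u_2$, set $u_1=y-e^{u_2}$. Then $E=\delta\lambda\,\delta y+E_0$ with $E_0$ symmetric. For $x=u_2(t)-u_2(r)\ge0$, direct expansion gives

$$E_0=e^{u_2(t)}\big[\lambda(t)\phi_1(x)+\lambda(r)\phi_2(x)\big],$$

where $\phi_1(x)=e^{-x}-1+x$ and $\phi_2(x)=1-(1+x)e^{-x}$. Both functions take values in $[0,x^2/2]$, and $\phi_2\le1$. The function $\phi_1$ is increasing and unbounded, with $\phi_1(x)\ge x^2/4$ on $[0,2]$.

In case (b), take $u_2=0$.

In case (a), shift time so that $\lambda(0)<0$, and put $\sigma(t)=1-\cos(2\pi t/T)$. Choose $b,\eta>0$ such that $\lambda\le-\eta$ wherever $\sigma\le3b$. Set $u_2=\log K-N\sigma$, with $N,K\ge1$ to be chosen.

Suppose that $\sigma(t)\le\sigma(r)$ and $\sigma(t)\le2b$. Then either $\lambda(r)<0$ or $x\ge Nb$. In both cases, for large $N$, the bracket is at most $-\eta\phi_1(x)/2\le-\eta(\delta\sigma)^2/8$. With $\sigma_0=\min\{\sigma(t),\sigma(r)\}$, we obtain

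$$E_0\le K(\delta\sigma)^2\cdot\begin{cases}-\eta e^{-Nb}/8,&\sigma_0\le b,\\ 0,&b<\sigma_0\le2b,\\ \|\lambda\|_\infty N^2e^{-2Nb},&\sigma_0>2b.\end{cases}$$

Now $(\delta\sigma)^2=4\varpi\sin^2(\pi(t+r)/T)$. For $r=t-\tau$, the integral of the last factor over $\{t:\sigma(t)\le b\}$ has a positive lower bound independent of $\tau$. Fixing $N$ large therefore gives $\bar E_0\le-cK\varpi$. Since $|\delta\lambda\,\delta y|\le M\varpi$, (A.1) holds for large $K$.

*Step 2: The additional players.* Let $\partial=\partial_t+\partial_r$. The function

$$B=\big(E+\tfrac12\partial\|\delta\hat u\|^2\big)/\varpi$$

is symmetric. It extends continuously to $t=r$, because its numerator is a sum of products of two increments of smooth periodic functions. By (A.1), $\bar B\le-3c_0$ for some $c_0>0$.

Choose a real symmetric trigonometric polynomial $B_1$ with $|B-B_1|\le c_0$. Termwise integration gives a real symmetric trigonometric polynomial $R$ with $\frac12\partial R=\bar B_1-B_1$.

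Let $e(t)$ collect the functions $1$, $\cos(2\pi jt/T)$ and $\sin(2\pi jt/T)$ for $1\le j\le j_0$, with $j_0$ large. Then $\varpi R=e(t)^\top Qe(r)$ for a symmetric matrix $Q$. This function vanishes for $t=r$, so it equals $-\frac12\delta e^\top Q\,\delta e$. Choose $\kappa$ with $\kappa I-Q/2\succ0$, and define

$$w=(\kappa I-Q/2)^{1/2}e,\qquad u=\operatorname{col}(\hat u,w).$$

Then $\|\delta w\|^2=\kappa\|\delta e\|^2+\varpi R$. Both $\|\delta e\|^2$ and $\varpi$ depend only on $t-r$, so $\partial$ annihilates them. Hence

$$\langle\delta(\dot u+\lambda\nabla g(u)),\delta u\rangle=\varpi(B+\bar B_1-B_1)\le-c_0\varpi. \tag{A.2}$$

Since $e$ contains the first harmonic, we also have $c\varpi\le\|\delta u\|^2\le M\varpi$.

*Step 3: The game.* Let $z$ be the periodic solution of $\dot z=\beta(u-z)$. It satisfies $\|\dot z\|_\infty\le\|\dot u\|_\infty$ for every $\beta$. On the simple closed curve $u$, define

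$$F(u(t))=\beta(z-u)-\dot u-\lambda\nabla g(u).$$

By (A.2), $\langle\delta F,\delta u\rangle\ge(c_0-M\beta)\varpi$. For small $\beta$, the map $F$ is therefore strongly monotone on the curve, and it is Lipschitz there. Thus $\mathrm{Id}-\epsilon F$ is a strict contraction on the curve for small $\epsilon>0$.

By Kirszbraun's theorem, a Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant. If $G$ is such an extension of $\mathrm{Id}-\epsilon F$, then $(\mathrm{Id}-G)/\epsilon$ is a Lipschitz, strongly monotone extension of $F$. By construction, $(u,z,\xi)$ solves (2), (3) for this game. ∎

## Appendix B. Proof of Lemma 2

*A test loop.* Fix $s,\theta,\alpha,\eta,K>0$. Let $\Phi$ be a smooth function with $\Phi(0)=0$ whose derivative lies between two positive constants. Consider the one-player game

$$g(u)=au,\qquad F(u)=a\big(\eta\Phi(au/\alpha)-s\big),\qquad a=\sqrt{K\alpha/(\theta\eta)},$$

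with $\beta=1/\theta$. Its KKT pair is $(0,s)$. Measure time in units of $\theta$, and put $Y=y/\alpha$, $Z=az/\alpha$ and $L=(\lambda-s)/\eta$. Then (2) is the case $d=0$ of

$$\dot Y=Z-Y-K\big(\Phi(Y)+L-d\big),\qquad \dot Z=Y-Z. \tag{B.1}$$

Let $Y$ be a smooth input on $[0,1]$ that vanishes near $0$ and whose response from $\xi_s$ exists. Starting from the equilibrium, it is generated by the forcing

$$d=\Phi(Y)+L+(\dot Y+Y-Z)/K. \tag{B.2}$$

Extend $d$ smoothly past $t=1$ and cut it off within an interval $(1,t_1)$, short enough that the solution exists up to $t_1$. We call this solution, extended by the equilibrium for $t<0$, a *pulse solution*.

*Closing a pulse solution.* We claim that, for suitable large $T$, the loop forced by the $T$-periodic extension of $d$ has a periodic solution with $\xi\in X^\circ$ that is arbitrarily close to the pulse solution on $[-T/2,t_1]$.

Let $\mathcal B$ be the intersection of $\mathbb R^2\times X$ with a small closed ball around the equilibrium. It is compact, convex and contained in $\mathbb R^2\times X^\circ$. Its image at time $t_1$ is a compact subset of $\mathbb R^2\times X^\circ$. After $t_1$ the forcing is zero. By (R2), continuous dependence and compactness, this image is attracted uniformly to the equilibrium.

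For large $T$, all solutions from $\mathcal B$ therefore lie in $\mathcal B$ throughout $[T/2,T]$. Brouwer's theorem gives a fixed point of the time-$T$ map. Shrinking $\mathcal B$ proves the claim. By Lemma 1 and (R1), the resulting periodic trajectory of (3) satisfies neither (a) nor (b).

*Proof of (i).* Suppose that $\lambda(\theta)<0$. By uniform approximation, we may assume that the input is smooth and vanishes near $0$. Take $\Phi=\mathrm{Id}$ and $\alpha=\eta=K=1$. Closing the pulse solution gives a periodic trajectory that satisfies (a), a contradiction.

*Proof of (ii).* Here $c$ and $M$ depend only on $\psi$. Suppose that (5) holds with a small $\mu\le1/32$. Then $Y$ takes values in $[-2,0]$. Choose a smooth $\Phi_0$ with bounded derivative $\Phi_0'\ge\mu$ such that

$$\Phi_0(x)=-\psi(-x)+2\mu x\quad\text{on }[-2,0].$$

By (5), $\|\Phi_0(Y)+L\|_{H^1(0,1)}\le M\mu$. We now make three choices, in this order.

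1. Multiply $Y$ by $\zeta(t/\epsilon)$, where $\zeta$ is a smooth cutoff that vanishes near $0$ and equals $1$ on $[1,\infty)$. Since $Y(0)=0$, this changes $Y$ by $o(1)$ in $H^1$ as $\epsilon\to0$. It then changes $\xi$ by $o(1)$ in $C^1$ and $L$ by $o(1)$ in $H^1$. Fix $\epsilon$ small enough to retain the bound $M\mu$.
2. Take $K$ so large that the last term of (B.2) has $H^1$ norm at most $\mu$.
3. Take $\Phi=\kappa\Phi_0$, with $\kappa$ chosen so that $d(1)=0$. Since $|\Phi_0(Y(1))|\ge c$, we have $|\kappa-1|\le M\mu$.

Because $d(1)=0$, the cutoff after $t=1$ adds arbitrarily little to the $H^1$ norm. For small $\mu$, we thus have a pulse solution with

$$\|d\|_{H^1}\le M\mu,\qquad \Phi'\ge\mu/2\ \text{ on }\mathbb R,\qquad \Phi'\ge c\ \text{ on }[-2,-\tfrac14].$$

Close it so accurately that the periodic solution satisfies

$$|Y(t)+t_+|\le\tfrac1{16}\ \text{ on }[-T/2,1],\qquad \dot Y\le-\tfrac12\ \text{ on }[\tfrac14,1]. \tag{B.3}$$

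Fix $0<\tau\le T/2$, and write $\Delta=\Delta_\tau$ and $\Delta\Phi=\Delta(\Phi\circ Y)$. By (B.1),

$$\tfrac12\tfrac{d}{dt}\big((\Delta Y)^2+(\Delta Z)^2\big)=-(\Delta Y-\Delta Z)^2-K\Delta Y(\Delta\Phi+\Delta L-\Delta d).$$

Young's inequality and $\Phi'\ge\mu/2$ give $\Delta d\,\Delta Y\le\frac12\Delta\Phi\,\Delta Y+(\Delta d)^2/\mu$. Also, $\oint(\Delta d)^2\le4\|d\|_{H^1}^2\min\{\tau^2,1\}$. Integration over a period yields

$$\oint\Delta L\,\Delta Y\le-\tfrac12\oint\Delta\Phi\,\Delta Y+M\mu\min\{\tau^2,1\}. \tag{B.4}$$

The integrand $\Delta\Phi\,\Delta Y$ is nonnegative. For $t\in[\frac12,1]$, (B.3) gives

$$Y(t-\tau)-Y(t)\ge\tfrac12\min\{\tau,\tfrac14\},\qquad [Y(t),Y(t)+\tfrac18]\subset[-2,-\tfrac14].$$

Hence $\oint\Delta\Phi\,\Delta Y\ge c\min\{\tau^2,1\}$. If $\mu$ is small in terms of $\psi$, the right-hand side of (B.4) is at most $-c\min\{\tau^2,1\}$. The left-hand side is even and $T$-periodic in $\tau$. After undoing the scaling, we obtain (b), a contradiction. ∎

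## Appendix C. Proof of Lemma 3

*A limit principle.* Consider a sequence $s\to0$ and numbers $\rho,\eta>0$, depending on $s$, with $\eta/s\to\infty$. Suppose that

$$\Lambda(\xi_s,\rho t,\rho v)/\eta\to P(t,v)\quad\text{in }C^1([-1,1]^{l+1}),$$

where $P$ is analytic, and that either $\rho\to0$ or $l=1$. We claim that $P=0$.

We have $P(0,v)=\lim s/\eta=0$, and Lemma 2(i) gives $P\ge0$ for $t\ge0$. If $P\ne0$, fix $v$ with $v_1<0$ and $P(\cdot,v)\ne0$. The first nonzero Taylor coefficient of $P(\cdot,v)$ is positive, so $\partial_tP(t,v)>0$ on some interval $(0,2t_0]\subset(0,1]$. Set

$$\psi(t)=P(t_0t,v),\qquad \theta=\rho t_0,\qquad \alpha=\rho\theta|v_1|.$$

For the input with coefficients $\rho v$, both norms in (5) tend to zero. This contradicts Lemma 2(ii).

*Smooth case.* Fix an integer $r>|\nu|+1$ and put $\rho=s^{1/r}$. The function $\Lambda$ is smooth near $(\xi_0,0,0)$, so Taylor's theorem gives

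$$\Lambda(\xi_s,\rho t,\rho v)=P_s(t,v)+O(s)\quad\text{in }C^1([-1,1]^{l+1}),$$

where $P_s$ is the Taylor polynomial of degree less than $r$. Let $\eta$ be the largest modulus of its coefficients. If $\eta/s$ were unbounded as $s\to0$, a subsequence of $P_s/\eta$ would converge to a nonzero polynomial, contrary to the limit principle. Hence $a_\nu(\xi_s)=O(s^{1-|\nu|/r})$. Since $r$ is arbitrarily large, the first assertion follows.

*Analytic case.* We use the ideal of Taylor coefficients, known as the Bautin ideal; see [14]. The ring of analytic germs at $\xi_0$ is Noetherian, so finitely many coefficients $a_{\nu_1},\dots,a_{\nu_J}$ generate all the $a_\nu$.

In the local ring of analytic germs at $(\xi_0,0,0)$, with maximal ideal $\mathfrak m$, let $I$ be the ideal generated by these coefficients. Then $\Lambda\in I+\mathfrak m^N$ for every $N$. Krull's intersection theorem states that $\bigcap_N(I+\mathfrak m^N)=I$. Thus, near $(\xi_0,0,0)$,

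$$\Lambda(\xi,t,v)=\sum_{j=1}^Ja_{\nu_j}(\xi)\Psi_j(\xi,t,v)$$

with analytic $\Psi_j$.

Let $\eta=\max_j|a_{\nu_j}(\xi_s)|$, and suppose that $\eta/s\to\infty$ along a sequence. A subsequence of $\Lambda(\xi_s,\cdot,\cdot)/\eta$ then converges near the origin, with all derivatives, to an analytic function that has a Taylor coefficient of modulus one. For a small fixed $\rho$, this contradicts the limit principle. Hence $\eta=O(s)$, and so $a_\nu(\xi_s)=O(s)$ for every $\nu$. ∎

## Appendix D. Proof of Theorem 1

By Lemma 3 and continuity, $a_\nu(\xi_0)=0$ for all $l$ and $\nu$. The function $\Lambda(\xi_0,\cdot,\cdot)$ is analytic on the connected open set of pairs $(t,v)$ for which the solution exists. It therefore vanishes there, so the response to every polynomial input with $y(0)=0$ is zero.

By uniform approximation and continuous dependence, the same holds for continuous inputs with $y(0)=0$. Modifying the input on an arbitrarily short initial interval removes the condition on $y(0)$.

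For problem (6), the solution from $(s,s,\xi_0)$ consequently has $u\equiv s\ne u^*$ as long as it exists. By (R1), $\xi_0\notin X^\circ$. ∎

## Appendix E. Proof of Theorem 2

Let $(A_s,B_s,C_s,D_s)$ be the linearization of (3) at $(\xi_s,0)$, and put

$$H_s(p)=D_s+C_s(pI-A_s)^{-1}B_s,\qquad \chi(p)=p\,\frac{p+2\beta}{p+\beta}.$$

Let $\eta=s^{1-\varepsilon}$ in the smooth case and $\eta=s$ in the analytic case.

*Step 1: A bound at one point.* For $l=1$,

$$\partial_v\Lambda(\xi_s,t,0)=D_st+\sum_{j\ge0}C_sA_s^jB_s\frac{t^{j+2}}{(j+2)!}.$$

By Lemma 3, $D_s$ and $C_sA_s^jB_s$, $j<n$, are $O(\eta)$. Let $p_1=1+\max_{0\le s\le1}\|A_s\|$. By the Cayley–Hamilton theorem, $(p_1I-A_s)^{-1}$ is a polynomial in $A_s$ of degree less than $n$ with bounded coefficients. Thus $H_s(p_1)=O(\eta)$.

*Step 2: A bound on the positive axis.* Consider the game $F(u)=\mu u-as$, $g(u)=au$, with $a,\mu>0$. Let $\mathcal J$ be the closed-loop Jacobian at $(0,0,\xi_s)$, and let $e_1$ be the $u$-direction. Then

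$$e_1^\top(pI-\mathcal J)^{-1}e_1=\frac1{\mu+\chi(p)+a^2H_s(p)}. \tag{E.1}$$

By the center-stable manifold theorem, all solutions that remain sufficiently near the equilibrium lie on a $C^1$ manifold tangent to the spectral subspace for $\operatorname{Re}p\le0$. By (R2), this manifold contains a segment through the equilibrium in the direction $e_1$. Hence (E.1) has no pole in $\operatorname{Re}p>0$.

Since $\mu$ is arbitrary, the nonconstant rational function $\chi+a^2H_s$ omits the negative real axis on this half-plane. By the open mapping theorem, it has no zeros or poles there. Since $a$ is arbitrary, $H_s/\chi$ also omits the negative real axis.

Unless $H_s\equiv0$, the principal square root of $H_s/\chi$ is therefore holomorphic with positive real part, and it is real for $p>0$. Harnack's inequality for a positive harmonic function $\phi$ on the right half-plane gives $\phi(p)\le(p_1/p)\phi(p_1)$ for $0<p\le p_1$. Using $p\le\chi(p)\le2p$, we obtain

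$$H_s(p)\ge0\ \ (p>0),\qquad H_s(p)\le\frac{2p_1H_s(p_1)}p\le\frac{\bar\eta}p\ \ (0<p\le p_1), \tag{E.2}$$

where $\bar\eta=M\eta$. This also holds if $H_s\equiv0$. Take $s$ small enough that $\bar\eta\le1$.

*Step 3: A slow pole.* We may assume that $\gamma(s)>0$. For problem (6), the function (E.1) is $U=1/(1+\chi+H_s)$. By (E.2), $0<U\le1$ on the positive axis and $U(\bar\eta)\ge1/4$.

The Jacobian is invertible, so the implicit function theorem shows that the continuous curve of equilibria $(0,0,\xi_s)$ has derivative $-\mathcal J^{-1}e_1$ in $s$. Its first component is zero, which means $U(0)=0$.

Write $U=N/D$ in lowest terms with $D(0)=1$. Both degrees are at most $\ell=n+2$. Let $R$ be the smallest modulus of a pole, so that $\gamma(s)\le R$. On $[0,R/2]$ we have $2^{-\ell}\le|D|\le2^\ell$, and hence $|N|\le2^\ell$.

Markov's inequality bounds the derivative of a polynomial of degree $\ell$, on an interval of length $b$, by $2\ell^2/b$ times its maximum modulus. Since $N(0)=0$, it gives

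$$U(p)\le4\ell^24^\ell\,p/R\quad\text{on }[0,R/2].$$

Either $R<2\bar\eta$, or we may evaluate this at $p=\bar\eta$. In both cases $\gamma(s)\le R\le16\ell^24^\ell\bar\eta$.

*Step 4: The dynamics (4).* For problem (6), the characteristic polynomial is

$$(p+\beta)\det(pI-A_s)\big(1+\chi(p)+H_s(p)\big). \tag{E.3}$$

For (4), $H_s(p)=ks(p+1)/\big(p(p+1+ks)\big)$. At $s=0$, (E.3) equals $p(p+1)\big(p^2+(1+2\beta)p+\beta\big)$. Its simple root at zero moves to $-ks(1+o(1))$, while the other roots stay away from the imaginary axis. ∎

## Appendix F. Proofs of Propositions 1 and 2

Fix a KKT pair, let $y^*=g(u^*)$, and put $V_0=\frac12\|u-u^*\|^2+\frac12\|z-u^*\|^2$. If $\lambda\ge0$, or if $g$ is affine, monotonicity and convexity give, as in [1],

$$\dot V_0\le-\beta\|u-z\|^2-\sum_j(\lambda_j-\lambda_j^*)(y_j-y_j^*). \tag{F.1}$$

In each case we construct a storage function $S_j$ for constraint $j$ and use $V=V_0+\sum_jS_j$. We omit the index $j$.

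*Proposition 1.* Let $x^*$ satisfy $\varphi(x^*)=\lambda^*$ and $\varphi(-x^*)=-y^*$. Put $S=\int_{x^*}^x(\varphi(r)-\lambda^*)\,dr\ge0$. Since $\varphi$ is nondecreasing,

$$\dot S=(\lambda-\lambda^*)\big(y+\varphi(-x)\big)\le(\lambda-\lambda^*)(y-y^*).$$

Thus $\dot V\le-\beta\|u-z\|^2$. It follows that $u$ and $z$ are bounded and that each $x$ is bounded above. Each $x$ is also bounded below, because $y$ is bounded and $\varphi(-x)\to\infty$ as $x\to-\infty$.

By LaSalle's principle, $u=z$ is constant along every solution in the $\omega$-limit set. Along such a solution, each $x$ is a bounded solution of a scalar autonomous equation, so it converges. The limit set therefore contains an equilibrium, and every equilibrium yields a KKT pair. Centering $V$ at this pair gives $V\to0$, so $u$ converges. If $\lambda^*>0$, then $S$ is proper and positive definite about $x^*$, which proves (R2).

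Finally, $H_s(p)=\varphi'(\xi_s)/p$, where $\varphi(\xi_s)=s$. As in Step 4 of Appendix E, $\gamma(s)\sim\varphi'(\xi_s)=s(\xi_s^{-1}+\xi_s^{-2})\sim s\log^2(1/s)$.

*Proposition 2.* The set $X$ is invariant because $\dot x_2\ge0$ at $x_2=0$. Put

$$a=\tfrac14(x_2+x_1)^2,\quad b=\tfrac14(x_2-x_1)^2,\quad d=y+b,\quad e=x_1^2-x_2^2.$$

Then $\dot x_1=d$, $\dot x_2=3e$ and $\lambda=a+d$. Let $\sigma=\lambda^*+y^*$, and let $x^*$ solve $x^*|x^*|=\sigma$. Define

$$S=\int_{x^*}^{x_1}(r|r|-\sigma)\,dr+\tfrac23|x_1|^3-x_1^2x_2+\tfrac13x_2^3.$$

The last three terms sum to $\frac13(|x_1|-x_2)^2(2|x_1|+x_2)$. Hence $S$ is $C^1$, proper on $X$, and positive definite about $(x^*,|x^*|)$.

Using $\lambda^*\ge0\ge y^*$, $\lambda^*y^*=0$, $a-b=x_1x_2$ and $ab=e^2/16$, we find

$$(\lambda-\lambda^*)(y-y^*)\ge d^2+d(x_1x_2-\sigma)-\tfrac1{16}e^2.$$

On the other hand,

$$\dot S=(x_1|x_1|-\sigma)d+2x_1(|x_1|-x_2)d-3e^2.$$

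Since $\big|x_1(|x_1|-x_2)\big|\le|e|$ on $X$, it follows that

$$(\lambda-\lambda^*)(y-y^*)-\dot S\ge d^2-3|d||e|+\tfrac{47}{16}e^2\ge c(d^2+e^2).$$

By (F.1) and LaSalle's principle, all solutions are bounded and their limit points are equilibria. At an equilibrium, $\lambda=(x_1)_+^2$ and $y=-(-x_1)_+^2$, so (1) holds. Centering $V$ at a limit point proves convergence, and the positive definiteness of $V$ proves stability.

For the rate, let $r=\sqrt s$. Then $H_s(p)=1+r(p+12r)/\big(p(p+6r)\big)$, and (E.3) becomes

$$(p+\beta)\big[(2+\chi(p))\,p(p+6r)+r(p+12r)\big].$$

As $r\to0$, two roots tend to those of the Hurwitz polynomial $p^2+(2+2\beta)p+2\beta$. The other two are $r(\omega+o(1))$, where $2\omega^2+13\omega+12=0$. The larger root is $\omega=-(13-\sqrt{73})/4$, which gives the stated rate. ∎
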